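\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\uww}{\underline{W}}
\newcommand{\uyy}{\underline{Y}}
\newcommand{\mbw}{\mathbf{W}}
\newcommand{\mmw}{\mathbb{W}}
\newcommand{\mme}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{\textbf{Double Robustness Unit by Unit\\ in Causal Panel Data Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Doubly robust panel estimators need a two-way fixed effect model to hold for all units, or an assignment model to hold for all units. We ask whether it is enough that each unit satisfy one of the two, when we know neither which one nor the assignment probabilities. For a binary treatment without dynamic effects and a fixed number of periods, we give a necessary and sufficient condition for a convex combination of treatment effects to be identified in every such population. No linear estimator achieves this, and the weights of the combination cannot in general be known. If the sufficient statistic is the fraction of treated periods and all treatment paths occur, four periods are necessary and sufficient, and a median eigenvalue is a root-$N$ estimator. In staggered designs with $K$ cohorts, one never treated and none treated initially, and random timing as the assignment model, four cohorts are necessary and sufficient. With bounded effects and variances the minimax error is then of exact order $N^{-1/2+1/(K-1)}$. For a class of designs with sparse control cells, identification holds exactly when the graph of those cells is not planar.
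\end{abstract}

\noindent\textbf{Keywords}: fixed effects, double robustness, latent types, staggered adoption, minimax rates.

\section{Introduction}

Causal conclusions from short panels usually rest on one of two kinds of restriction. Let $Y_{it}(0)$ be the untreated outcome of unit $i$ in period $t$, let $\uww_i$ be the unit's treatment path, and let $U_i$ be an unobserved confounder. The standard outcome model is
\begin{equation}\label{eq:out}
\mme[Y_{it}(0)\mid U_i]=\alpha(U_i)+\lambda_t .
\end{equation}
An assignment model instead says that, for a known function $S_i$ of the path,
\begin{equation}\label{eq:des}
\uww_i\ \indep\ U_i\ \big|\ S_i .
\end{equation}
Arkhangelsky and Imbens (2019), henceforth AI, construct a linear estimator whose limit is a convex combination of treatment effects if all units satisfy (\ref{eq:out}) or all units satisfy (\ref{eq:des}). Two periods can suffice, the rate is $\sqrt N$, and feasibility is decided by looking for one of two $2\times2$ patterns in the design.

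Both models describe behavior, and units need not behave alike. Some stores may run promotions on a schedule unrelated to their demand, while others choose the timing but share a common demand trend. Every unit then satisfies one of the models, yet neither model holds in the population. This paper determines how far the result of AI extends to such populations when the researcher does not know which unit is which.

The first contribution concerns identification. In a mixed population the AI estimator can have the wrong sign even if the treatment effect is constant, and no other linear estimator is valid. Nonlinear estimators can be. A linear estimator needs one set of weights that is valid for every candidate assignment distribution, whereas identification needs only that every \emph{two} candidates share valid weights (Theorem \ref{th:general}). When $S_i$ is the fraction of treated periods and all paths occur, this holds if and only if there are at least four periods (Theorem \ref{th:four}). In the simplest such design the AI estimand is the mean of the three eigenvalues of a matrix of average outcomes, and the remedy is to take their median.

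The second contribution is a set of lower bounds on what the stronger guarantee costs. The weights of the convex combination are no longer identified (Proposition \ref{pr:linear}). The $2\times2$ criterion cannot be replaced by any finite list of patterns, because on a class of designs identification is equivalent to nonplanarity of a graph (Theorem \ref{th:planar}). Finally, the rate depends on the design (Theorem \ref{th:rates}). The median eigenvalue keeps the rate $\sqrt N$. In the staggered designs of Section \ref{sec:four}, where each unit has either parallel trends or a random adoption date, no estimator does. With bounded effects and variances the best worst-case error is of order $N^{-1/6}$ with four cohorts, $N^{-1/4}$ with five, and $N^{-1/2+1/(K-1)}$ with $K\ge4$.

Our positive results place no condition on the shares of the types or on how much their trends differ. Our negative results are worst-case statements, and they treat the assignment probabilities given $S_i$ as unknown, as (\ref{eq:des}) does.

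\section{Literature}

The closest work is AI, whose setup and notion of a causal estimand we adopt. The case for convex weights is made by de Chaisemartin and D'Haultf\oe uille (2020), and random adoption dates are studied by Athey and Imbens (2022). Arkhangelsky, Imbens, Lei and Luo (2021) obtain double robustness by reweighting the two-way regression, taking estimates of each unit's assignment probabilities as an input. In our setting the assignments reveal only a mixture of these probabilities over hidden types. Multiply robust estimators (Han and Wang, 2013) allow many candidate models, but one of them must hold for the whole population. Gardner (2020) and Ahn and Kasahara (2026) use finitely many latent types for causal inference, under conditions that identify the mixture. We do not identify the mixture.

Within a stratum of $S_i$, our model makes mean outcomes additive up to a low-rank term. This links it to interactive fixed effects in short panels (Ahn, Lee and Schmidt, 2013; Callaway and Tsyawo, 2023; Lei and Ross, 2023), where particular parameters are identified under rank conditions on factors and loadings. We cannot impose such conditions, since the low-rank term vanishes whenever one of the two models holds for everyone. Armstrong, Weidner and Zeleneev (2022) allow weak factors, for a common coefficient in long panels. Also in long panels, Chetverikov and Manresa (2022) use eigenvalues to estimate a common coefficient with latent groups, and Juodis and Weidner (2026) interpret factor-augmented regressions as weighted average effects. We allow factors of any strength, heterogeneous effects and fixed $T$ together.

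Several ideas are borrowed. Comparing two rank-$r$ explanations through their difference of rank $2r$ is the argument of Moon and Weidner (2015). That estimation over a union of convex models is governed by pairs of models appears in Cai and Low (2004). The link between nonnegative low-rank matrices and polytopes is the theory of slack matrices (Gouveia et al., 2013), and the matrix in Lemma \ref{lem:matrix} is a rescaled and perturbed version of the sine products that describe cyclic polytopes (Gale, 1963).

\section{Setup}

We observe a random sample of $N$ units over a fixed number $T$ of periods. The treatment $W_{it}$ is binary, $\uww_i=(W_{i1},\dots,W_{iT})$, and $S_i=S(\uww_i)$ for a known function $S$. As in AI, effects are static and confounding operates through $U_i$.

\begin{assumption}\label{as:basic}{\sc (No Dynamics, Latent Unconfoundedness)}
There are integrable potential outcomes $Y_{it}(0),Y_{it}(1)$ with $Y_{it}=Y_{it}(W_{it})$, and $\uww_i\indep\{Y_{it}(0),Y_{it}(1)\}_{t}\mid U_i$.
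\end{assumption}

The effects $\tau_{it}=Y_{it}(1)-Y_{it}(0)$ are unrestricted. Fix an integer $r\ge1$.

\begin{assumption}\label{as:mix}{\sc (One Model per Unit)}
Each unit has an unobserved type $G_i=G(U_i)\in\{0,1,\dots,r\}$ such that
\begin{itemize}
\item[(a)] $\mme[Y_{it}(0)\mid U_i]=\alpha(U_i)+\lambda_t$ on the event $G_i=0$;
\item[(b)] $\uww_i\indep U_i\mid S_i,\,G_i=g$ for $g=1,\dots,r$.
\end{itemize}
\end{assumption}

Type $0$ may select into treatment on $U_i$ in any way. The other types, which we call design types, may have any trends. The main case is $r=1$. Larger $r$ allows several assignment mechanisms, such as logit models with different time effects. Types may have probability zero, so both models of AI are special cases.

\section{Mixing the Two Models: An Example}

\subsection{Preliminaries}

Let $\mbw$ be the $K\times T$ matrix whose rows $\mbw_k$ are the possible paths, and let $\pi_k=\pr(\uww_i=\mbw_k)>0$. Paths with the same value of $s_k=S(\mbw_k)$ form a \emph{stratum}. The cell $(k,t)$ is treated if $\mbw_{kt}=1$ and is a control cell otherwise. At least one cell is treated. Define
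\[
M_{kt}=\mme[Y_{it}\mid \uww_i=\mbw_k],\qquad \tau_{kt}=\mme[\tau_{it}\mid \uww_i=\mbw_k].
\]
A linear estimand has the form $\tau(\gamma)=\frac1T\sum_{k,t}\pi_k\gamma_{kt}M_{kt}$, with weights $\gamma$ that depend only on the design $(\mbw,\pi,S)$.

Fix the design, and let $\cP_r$ be the set of populations with this design that satisfy Assumptions \ref{as:basic} and \ref{as:mix}. For $P\in\cP_r$ let $I(P)$ be the interval of convex combinations of the $\tau_{kt}$ over treated cells. We say that \emph{a convex combination is identified} if some function of the distribution of $(\uyy_i,\uww_i)$ lies in $I(P)$ for every $P\in\cP_r$. This is the conclusion of Theorem 1 of AI, now required on a larger model. It implies that a constant effect is point identified, and that the sign is identified when all cell effects have the same strict sign.

\subsection{An example}\label{sec:example}

Let $T=4$, let every unit be treated exactly once, and let $S_i=\overline W_i$ be the fraction of treated periods. Half of the units are of type $0$, with untreated mean zero in all periods. The other half are treated at a random date, with untreated means $(0,10,20,30)$. Every treatment effect equals one. Table \ref{tab} gives the path probabilities and the resulting means.

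\begin{table}[ht]
\centering
\caption{A population in which every unit satisfies one of the two models}\label{tab}
\begin{tabular}{cccc|rrrr}
\hline
$\mbw_k$ & Type $0$ & Type $1$ & $\pi_k$ & $M_{k1}$ & $M_{k2}$ & $M_{k3}$ & $M_{k4}$\\
\hline
(1,0,0,0) & 0.1 & 0.4 & 0.25 & 1 & 8 & 16 & 24\\
(0,1,0,0) & 0.2 & 0.3 & 0.25 & 0 & 7 & 12 & 18\\
(0,0,1,0) & 0.3 & 0.2 & 0.25 & 0 & 4 & 9 & 12\\
(0,0,0,1) & 0.4 & 0.1 & 0.25 & 0 & 2 & 4 & 7\\
\hline
\end{tabular}
\end{table}

On either half alone the AI estimand equals one. On the whole population it is the average diagonal entry of $M$ minus the average off-diagonal entry, which is $-7/3$.

Now restrict the quadratic form $v^\top Mv$ to vectors whose coordinates sum to zero. Its eigenvalues are $-9$, $1$ and $1$, and $-7/3$ is their mean. Mixing the types has added a matrix of rank one to $M$. Such a matrix can push at most one eigenvalue above the range of the effects and at most one below it, so the median eigenvalue stays inside.

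\section{Mixing the Two Models: The General Case}

\subsection{What the model restricts}

\begin{prop}\label{pr:rep}
For $P\in\cP_r$ we have $M=L+D$, where $D_{kt}=\mbw_{kt}\tau_{kt}$ and
\begin{equation}\label{eq:L}
L_{kt}=a_k+\lambda_t+\sum_{g=1}^r q_{gk}\,c_{gt}(s_k)
\end{equation}
for some numbers $a_k,\lambda_t,c_{gt}(s)$, with $q_{gk}=\pr(G_i=g\mid\uww_i=\mbw_k)$.
\end{prop}

The model also restricts distributions, and one might hope to gain from this. The following converse is the reason why, in the worst case, one cannot.

\begin{prop}\label{pr:real}
Let $L$ have the form (\ref{eq:L}) with $q_{gk}\ge0$ and $\sum_gq_{gk}\le1/2$. Let $D$ vanish on control cells, and let $d$ be its minimum over treated cells. Suppose that all $a_k,\lambda_t,c_{gt}(s),D_{kt}$ are at most $\eta=1/(10T)$ in absolute value. Then there is $P\in\cP_r$ with $\tau_{kt}=D_{kt}$ on treated cells such that, given $\uww_i=\mbw_k$, the variables $Y_{it}-L_{kt}-D_{kt}$ are independent standard Laplace. Under $P$ all individual effects satisfy $\tau_{it}\ge d$, with equality if $D=d\mbw$.
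\end{prop}

Two features of the AI estimator are lost in every design.

\begin{prop}\label{pr:linear}
(a) No linear estimand lies in $I(P)$ for all $P\in\cP_r$. (b) Let $\omega_{kt}$ be convex weights on the treated cells, possibly depending on the distribution of the observed data. Then $\sum_{k,t}\omega_{kt}\tau_{kt}$ differs between two observationally equivalent members of $\cP_r$.
\end{prop}

\subsection{Identification}

Let $\rho=(\rho_1,\dots,\rho_r)$ be a list of probability distributions on the $K$ paths, thought of as candidate assignment distributions for the design types. Let $\mmw(\rho)$ be the set of weights that satisfy, for all $k,t,s,g$,
\begin{equation}\label{eq:weights}
\begin{aligned}
&\frac1T\sum_{k,t}\pi_k\gamma_{kt}\mbw_{kt}=1,\qquad \gamma_{kt}\mbw_{kt}\ge0,\\
&\sum_t\gamma_{kt}=0,\qquad \sum_k\pi_k\gamma_{kt}=0,\qquad \sum_{k:\,s_k=s}\rho_{gk}\gamma_{kt}=0 .
\end{aligned}
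\end{equation}
The doubly robust weights of AI correspond to $\rho_g=\pi$.

\begin{theorem}\label{th:general}
A convex combination is identified if and only if $\mmw(\rho)\cap\mmw(\rho')\neq\emptyset$ for all $\rho,\rho'$. In that case
\begin{equation}\label{eq:supinf}
\tau^\star=\sup_\rho\ \inf_{\gamma\in\mmw(\rho)}\tau(\gamma)
\end{equation}
lies in $I(P)$ for all $P\in\cP_r$. Otherwise there are $\delta>0$ and two observationally equivalent members of $\cP_r$, one with all $\tau_{it}=0$ and one with all $\tau_{it}\ge\delta$.
\end{theorem}

\begin{remark}
If the design types' path probabilities within each stratum are known, any element of the corresponding $\mmw(\rho)$ gives a valid linear estimand. This is the situation in the stationary Markov example of AI, where paths in a stratum are equally likely. It is not the situation with unknown logit time effects or an unknown distribution of adoption dates.
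\end{remark}

\section{Designs That Allow Unit-Level Robustness}

\subsection{Four periods and four cohorts}\label{sec:four}

AI show that their weights exist if and only if some stratum contains, up to permutations, one of the submatrices $\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$. Each has a larger analogue.

Suppose first that $m$ paths in one stratum and $m$ periods form an identity submatrix of $\mbw$. Let $M^\circ$ be the corresponding submatrix of $M$, and let $\tau_{(1)}\le\dots\le\tau_{(m)}$ be the effects in its diagonal cells. Let $Q$ be an $m\times(m-1)$ matrix with orthonormal columns that are orthogonal to the vector of ones. Define
\begin{equation}\label{eq:A}
A=\tfrac12\,Q^\top\big(M^\circ+M^{\circ\top}\big)Q,\qquad\text{with eigenvalues }\mu_1\le\dots\le\mu_{m-1}.
\end{equation}

Second, call a design \emph{staggered} if $S$ is constant, path $k<K$ is treated from period $t_k$ onward, where $2\le t_1<\dots<t_{K-1}\le T$, and path $K$ is never treated. The design types then have random adoption dates.

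\begin{theorem}\label{th:four}
\begin{itemize}
\item[(a)] If $\min(K,T)\le2r+1$, there are two observationally equivalent members of $\cP_r$, one with no effect and one with a constant positive effect.
\item[(b)] If a stratum contains an identity submatrix of order $m\ge2r+2$, then for every $P\in\cP_r$
\[
\tau_{(j-r)}\le\mu_j\le\tau_{(j+r+1)},\qquad r+1\le j\le m-r-1 .
\]
In particular the median eigenvalue $\mu_{\lfloor m/2\rfloor}$ lies in $I(P)$.
\item[(c)] In a staggered design with $K\ge2r+2$, a convex combination is identified.
\end{itemize}
\end{theorem}

If $S_i=\overline W_i$ and all paths occur, the paths treated exactly once form an identity matrix of order $T$. The condition $T\ge2r+2$ is therefore necessary and sufficient. The median eigenvalue does not depend on $r$, and in this design it tolerates as many types as any procedure can. Although its weights are unknown, part (b) places it within $r+1$ ranks of the median of the $m$ effects.

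\subsection{Sparse control cells}

One might guess that these patterns, perhaps with a few others, again give a complete list. They do not. Define the \emph{control graph} as the bipartite graph on paths and periods that joins $k$ to $t$ when $\mbw_{kt}=0$. For two-way models the relevant property of such a graph is connectedness (Abowd, Creecy and Kramarz, 2002). Here it is planarity.

\begin{theorem}\label{th:planar}
Let $r=1$. Suppose that all paths lie in one stratum, that each path has at least two control periods, and that no two paths share more than one control period. Then a convex combination is identified if and only if the control graph is not planar.
\end{theorem}

\begin{remark}
It follows that no finite list of matrices has the property that identification holds exactly when some stratum contains one of them. Subdivide each edge of the complete graph on five vertices into $\ell$ edges. Let the vertices be periods, and for each edge include the path that is untreated only at its two ends. With $S_i=\overline W_i$, Theorem \ref{th:planar} gives identification. Deleting any one path makes the control graph planar. A listed matrix contained in this design must therefore have all $10\ell$ rows, and $\ell$ is arbitrary.
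\end{remark}

\section{Inference}

\subsection{Statistical framework}

Let $\cP_r^b$ consist of the $P\in\cP_r$ with $\mathrm{Var}(Y_{it}\mid\uww_i)\le2$ and with $|\tau_{kt}|\le1$ on treated cells. We measure error by the distance to the nearest convex combination:
\begin{equation}\label{eq:risk}
R_N=\inf_{\hat\tau}\ \sup_{P\in\cP_r^b}\ \mme_P\big[\mathrm{dist}(\hat\tau,I(P))\big].
\end{equation}
The infimum is over all estimators. A lower bound on $R_N$ thus applies to every convexly weighted target at once. The design and $r$ are fixed as $N\to\infty$, and the constants implicit in $\asymp$ may depend on them.

Let $\hat M$ be the matrix of sample means by path and period, and let hats denote functions of $\hat M$. If some path is absent from the sample we report zero. For a staggered design put $n=K-1$ and collect the differences in differences
\begin{equation}\label{eq:B}
B_{jl}=(M_{j,t_l}-M_{j1})-(M_{K,t_l}-M_{K1}),\qquad 1\le j,l\le n .
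\end{equation}
Write $\sigma_j$ for the $j$th largest singular value. When $n>2r$ our estimator is
\begin{equation}\label{eq:stag}
\hat\tau^{\rm st}=\max_{X}\Big\{\min_jX_{jj}-(2n)^{2r/n}\,\sigma_{r+1}(\hat B-X)^{1-2r/n}\Big\},
\end{equation}
where $X$ ranges over upper triangular $n\times n$ matrices with entries in $[-1,1]$.

\subsection{Formal results}

\begin{theorem}\label{th:rates}
\begin{itemize}
\item[(a)] In the designs of Theorem \ref{th:four}(b), $R_N\asymp N^{-1/2}$, and $\hat\mu_{\lfloor m/2\rfloor}$ attains this rate. In the nonplanar designs of Theorem \ref{th:planar}, $R_N\asymp N^{-1/2}$ as well.
\item[(b)] In a staggered design with $K\ge2r+2$,
\[
R_N\asymp N^{-\frac12+\frac r{K-1}},
\]
and $\hat\tau^{\rm st}$ attains this rate.
\end{itemize}
\end{theorem}

The slow rate needs both mixing and heterogeneous effects. Without mixing, $\hat B_{11}$ is a root-$N$ estimator. With a constant effect $\tau$, let $J$ be the upper triangular matrix of ones and let $\hat\tau$ minimize $\sigma_{r+1}(\hat B-\hat\tau J)$. Weyl's inequality then gives $|\hat\tau-\tau|\,\sigma_n(J)\le2\|\hat B-B\|$ in the operator norm. In the populations behind the lower bound, effects start small and build up geometrically after adoption. The matrix of effects is then much closer to having low rank than its smallest entry suggests.

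For the median eigenvalue, Weyl's inequality gives $|\hat\mu_j-\mu_j|\le\|\hat A-A\|$. Any confidence ball for $A$ in the operator norm, centered at $\hat A$, therefore yields a confidence interval of the same radius. When the extra robustness is not needed its cost can be modest.

\begin{prop}\label{pr:cost}
In the design of Section \ref{sec:example}, suppose that $Y_{it}=\alpha_i+\lambda_t+\tau W_{it}+\varepsilon_{it}$, with errors that are i.i.d., independent of the assignments, and have mean zero and variance $\sigma^2$. Then $\sqrt N(\hat\mu_2-\tau)\to\mathcal N(0,2\sigma^2)$ in distribution. For the mean of the three eigenvalues the limit is $\mathcal N(0,4\sigma^2/3)$.
\end{prop}

\section{Interactive Fixed Effects}

AI suggest extending their strategy to factor models. Theorems \ref{th:four}--\ref{th:rates} remain true as stated if Assumption \ref{as:mix} is replaced by
\[
\mme[Y_{it}(0)\mid U_i]=\alpha(U_i)+\lambda_t+\beta(U_i)^\top f_t,
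\]
with integrable $\alpha(U_i),\beta(U_i)$ and unknown $f_t\in\mathbb R^r$. They also remain true if the population may satisfy either assumption. Indeed, the positive results use only that within a stratum $L$ is additive plus a matrix of rank at most $r$. The negative results use the populations of Lemma \ref{lem:two}, which satisfy the factor model with type indicators as loadings. Theorem \ref{th:rates}(b) is therefore also the minimax rate under staggered adoption with $r$ factors of unknown strength.

\section{Conclusion}

Double robustness in panels can hold unit by unit. With one assignment mechanism this takes four periods in the leading design of AI and four cohorts under staggered adoption. It requires giving up linearity and known weights and, under staggered adoption, the parametric rate. Theorem \ref{th:general} settles identification for every design. We have determined the minimax rate for three classes of designs, and leave open its value for a general design.

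\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abowd, J., R. Creecy and F. Kramarz (2002). Computing person and firm effects using linked longitudinal employer-employee data. U.S. Census Bureau technical paper.
\item Ahn, S., Y. Lee and P. Schmidt (2013). Panel data models with multiple time-varying individual effects. \emph{Journal of Econometrics} 174.
\item Ahn, Y. and H. Kasahara (2026). Event-study designs for discrete outcomes with latent transition heterogeneity. arXiv:2603.07914.
\item Arkhangelsky, D. and G. Imbens (2019). Double-robust identification for causal panel data models. arXiv:1909.09412.
\item Arkhangelsky, D., G. Imbens, L. Lei and X. Luo (2021). Double-robust two-way-fixed-effects regression for panel data. arXiv:2107.13737.
\item Armstrong, T., M. Weidner and A. Zeleneev (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.
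\item Athey, S. and G. Imbens (2022). Design-based analysis in difference-in-differences settings with staggered adoption. \emph{Journal of Econometrics} 226.
\item Cai, T. and M. Low (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Annals of Statistics} 32.
\item Callaway, B. and E. Tsyawo (2023). Treatment effects in staggered adoption designs with non-parallel trends. arXiv:2308.02899.
\item Chetverikov, D. and E. Manresa (2022). Spectral and post-spectral estimators for grouped panel data models. arXiv:2212.13324.
\item de Chaisemartin, C. and X. D'Haultf\oe uille (2020). Two-way fixed effects estimators with heterogeneous treatment effects. \emph{American Economic Review} 110.
\item Forrester, P. and E. Rains (2001). Interrelationships between orthogonal, unitary and symplectic matrix ensembles. In \emph{Random Matrix Models and Their Applications}. Cambridge University Press.
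\item Gale, D. (1963). Neighborly and cyclic polytopes. \emph{Proceedings of Symposia in Pure Mathematics} 7.
\item Gardner, J. (2020). Identification and estimation of average causal effects when treatment status is ignorable within unobserved strata. \emph{Econometric Reviews} 39.
\item Gouveia, J., R. Grappe, V. Kaibel, K. Pashkovich, R. Robinson and R. Thomas (2013). Which nonnegative matrices are slack matrices? \emph{Linear Algebra and its Applications} 439.
\item Han, P. and L. Wang (2013). Estimation with missing data: beyond double robustness. \emph{Biometrika} 100.
\item Juodis, A. and M. Weidner (2026). Factor-augmented panel regressions and variance-weighted treatment effects. arXiv:2604.18078.
\item Lei, L. and B. Ross (2023). Estimating counterfactual matrix means with short panel data. arXiv:2312.07520.
\item Moon, H. and M. Weidner (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. \emph{Econometrica} 83.
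\item Steinitz, E. and H. Rademacher (1934). \emph{Vorlesungen \"uber die Theorie der Polyeder}. Springer.
\item Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\end{list}}

\appendix
\section{Appendix}

\subsection{Propositions}

\textbf{Proof of Proposition \ref{pr:rep}.}
Let $L_{kt}=\mme[Y_{it}(0)\mid\uww_i=\mbw_k]$, so that $M=L+D$. By Assumption \ref{as:basic},
\[
\mme[Y_{it}(0)\mid\uww_i,G_i]=\mme\big[\mme[Y_{it}(0)\mid U_i]\ \big|\ \uww_i,G_i\big].
\]
For $\uww_i=\mbw_k$ and $G_i=0$ this equals $\bar\alpha_k+\lambda_t$ for some number $\bar\alpha_k$. For $G_i=g\ge1$ it depends on $k$ only through $s_k$, so we can write it as $\lambda_t+c_{gt}(s_k)$. Average over types and set $a_k=\pr(G_i=0\mid\uww_i=\mbw_k)\bar\alpha_k$. Quantities that refer to null events can be chosen arbitrarily. \qed

\medskip\noindent
\textbf{Proof of Proposition \ref{pr:real}.}
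Let $f(y)=2^{-T}e^{-\|y\|_1}$ and $q_{0k}=1-\sum_{g\ge1}q_{gk}$, and let $M_k$ and $D_k$ be the rows of $L+D$ and $D$. Draw $\uww_i$ from $\pi$ and, given $\uww_i=\mbw_k$, draw $G_i=g$ with probability $q_{gk}$.

For $g\ge1$ set $U_i=(g,S_i)$, $\uyy_i(0)=\lambda+c_g(S_i)+\xi_i$ and $\tau_{it}=d$, where $\xi_i$ has density $f$ and is independent of $(G_i,\uww_i)$. These types satisfy Assumptions \ref{as:basic} and \ref{as:mix}(b). On path $k$ their observed outcomes have density $f_{gk}(y)=f(y-\lambda-c_g(s_k)-d\mbw_k)$. Its center differs from $M_k$ by at most $5\eta$ in each coordinate, so $f_{gk}(y)\le e^{1/2}f(y-M_k)\le2f(y-M_k)$. Hence
\[
f_{0k}(y)=\frac1{q_{0k}}\Big(f(y-M_k)-\sum_{g\ge1}q_{gk}f_{gk}(y)\Big)
\]
is a probability density. By (\ref{eq:L}) its mean is
\[
\frac{a_k}{q_{0k}}\mathbf 1+\lambda+d\mbw_k+\frac{D_k-d\mbw_k}{q_{0k}} .
\]
For type $0$ on path $k$ set $U_i=(0,k)$, draw $\uyy_i$ from $f_{0k}$, and put
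\[
\tau_{it}=d+(D_{kt}-d\mbw_{kt})/q_{0k}\ \ge d,\qquad Y_{it}(0)=Y_{it}-\mbw_{kt}\tau_{it}.
\]
Then $\mme[Y_{it}(0)\mid U_i]=a_k/q_{0k}+\lambda_t$, and Assumption \ref{as:basic} holds because $U_i$ determines the path. Averaging over types, the outcomes on path $k$ have density $f(y-M_k)$ and the effect in a treated cell is $D_{kt}$. \qed

\medskip\noindent
\textbf{Proof of Proposition \ref{pr:linear}.}
Let $E$ be the indicator matrix of a cell $(k_0,t_0)$. The matrices $L=\pm\eta E/4$ are allowed in Proposition \ref{pr:real}: take $a=0$, $q_{1k}=(1+\mathbf 1_{k=k_0})/4$, $c_{1t}=\pm\eta\mathbf 1_{t=t_0}$, $\lambda=-c_1/4$, and no other design type.

(a) With $L=\eta E/4$ and $D=0$ we have $I(P)=\{0\}$, which forces $\gamma_{k_0t_0}=0$. The cell was arbitrary, so $\gamma=0$. This fails when the effect is a nonzero constant.

(b) Evaluate $\omega$ at the observed distribution generated by $L=D=0$, and choose a treated cell with $\omega_{k_0t_0}>0$. The choice $L=-\eta E/4$, $D=\eta E/4$ generates the same distribution, and the weighted effect is now positive. \qed

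\medskip\noindent
\textbf{Proof of Proposition \ref{pr:cost}.}
The matrix $Q$ removes the unit and time effects. By the central limit theorem, $\sqrt N(\hat A-\tau I)/(2\sigma)$ converges to $(Z+Z^\top)/2$, where $Z$ is $3\times3$ with independent standard normal entries. The mean eigenvalue of the limit is $\mathcal N(0,1/3)$. Its ordered eigenvalues $x>y>z$ have the density of the Gaussian orthogonal ensemble, proportional to $(x-y)(y-z)(x-z)\phi(x)\phi(y)\phi(z)$, where $\phi$ and $\Phi$ denote the standard normal density and distribution function.

That $y$ is normal is a case of the decimation identities of Forrester and Rains (2001). To check it directly, let $u_j=\int_y^\infty(x-y)^j\phi(x)dx$ and $v_j=\int_{-\infty}^y(y-z)^j\phi(z)dz$. Then $u_1=\phi-y(1-\Phi)$, $v_1=\phi+y\Phi$, $u_2=1-\Phi-yu_1$ and $v_2=\Phi+yv_1$. The density of $y$ is proportional to $\phi\cdot(u_2v_1+u_1v_2)=\phi^2$, so $y\sim\mathcal N(0,1/2)$. \qed

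\subsection{Lemmas}

\begin{lemma}\label{lem:two}
Let $H_{kt}=a_k+\lambda_t+\sum_{j=1}^{2r}x_{kj}z_{tj}$, where all entries of $a,\lambda,x,z$ are at most $\kappa$ in absolute value. Suppose that $H_{kt}\ge\delta>0$ on treated cells and $|H_{kt}|\le\epsilon$ on control cells. There are $b=b(\kappa,r,T)\in(0,1]$ and $P_0,P_1\in\cP_r^b$ with all $\tau_{it}=0$ under $P_0$ and all $\tau_{it}\ge b\delta$ under $P_1$, which are observationally equivalent if $\epsilon=0$. If $H=\mbw$, the effect under $P_1$ is constant. Moreover
\[
R_N\ge\tfrac14\,b\delta\exp(-NT\epsilon^2/2).
\]
\end{lemma}

\begin{proof}
Put $q_{jk}=(2+x_{kj}/\kappa)/(6r)\in[1/(6r),1/(2r)]$, $c_{jt}=6r\kappa z_{tj}$ and $\lambda'_t=\lambda_t-2\kappa\sum_jz_{tj}$. Then $H_{kt}=a_k+\lambda'_t+\sum_jq_{jk}c_{jt}$. For $b$ small enough, Proposition \ref{pr:real} applies to both
\[
\begin{aligned}
&L^0_{kt}=b\Big(a_k+\lambda'_t+\sum_{j\le r}q_{jk}c_{jt}\Big), &&D^0_{kt}=0,\\
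&L^1_{kt}=-b\sum_{j>r}q_{jk}c_{jt}, &&D^1_{kt}=b\mbw_{kt}H_{kt}.
\end{aligned}
\]
It gives $P_0$ and $P_1$ with the stated effects. They lie in $\cP_r^b$ because the standard Laplace variance is $2$. Their observed means differ by $b(1-\mbw_{kt})H_{kt}$, which is at most $\epsilon$ in absolute value.

A shift by $u$ of the Laplace law has Kullback--Leibler divergence $|u|+e^{-|u|}-1\le u^2/2$. The divergence between the two samples is therefore at most $NT\epsilon^2/2$, and their densities satisfy $\int\min(p_0,p_1)\ge\frac12\exp(-NT\epsilon^2/2)$ (Tsybakov, 2009, Lemma 2.6). The distances from any number to $I(P_0)$ and to $I(P_1)$ add up to at least $b\delta$. So the two risks of any estimator add up to at least $b\delta\int\min(p_0,p_1)$.
\end{proof}

\begin{lemma}\label{lem:matrix}
Let $n>2r$. There is $c_0>0$ such that, for all small $h>0$, some $n\times n$ matrix $F$ of rank at most $2r$ satisfies
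\[
|F_{jl}|\le h^n\quad(l<j),\qquad c_0h^{n-2r}\le F_{jl}\le1\quad(l\ge j).
\]
\end{lemma}

\begin{proof}
In this proof $\pi=3.14\ldots$ and $\vartheta=\pi/n$. With $u=l-j$ define
\[
F_{jl}=h^{n-2r-u}\prod_{i=1}^{2r-1}\sin\Big((u+i)\vartheta+(-1)^ih^{n-i}\,\mathbf 1_{l+i>n}\Big).
\]
For fixed $l$ the product is a homogeneous polynomial of degree $2r-1$ in $(\cos j\vartheta,\sin j\vartheta)$, and these polynomials form a space of dimension $2r$. The power of $h$ only rescales rows and columns. Hence $F$ has rank at most $2r$.

For small $h$, a factor is at least $\frac12\sin\vartheta$ if $1\le u+i\le n-1$, and at most $-\frac12\sin\vartheta$ if $n+1\le u+i\le2n-1$. There are four cases.
\begin{itemize}
\item If $u\le-2r$, the power of $h$ is at most $h^n$.
\item If $-2r<u<0$, the factor $i=-u$ has $l+i=j\le n$ and equals $\sin0=0$.
\item If $0\le u\le n-2r$, all factors lie in $[\frac12\sin\vartheta,1]$, and the power of $h$ lies in $[h^{n-2r},1]$.
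\item If $n-2r<u\le n-1$, let $i_0=n-u\in\{1,\dots,2r-1\}$. Since $l+i_0=n+j>n$, factor $i_0$ equals $(-1)^{i_0+1}\sin(h^u)$. The factors before it are positive and the $2r-1-i_0$ factors after it are negative, all bounded away from zero. The product is thus positive, of order $h^u$, and at most $h^u$. So $c_0h^{n-2r}\le F_{jl}\le h^{n-2r}$.\qedhere
\end{itemize}
\end{proof}

The next two lemmas maintain the assumptions of Theorem \ref{th:planar}. Let $C_k$ be the set of control periods of path $k$. A \emph{comparison} is a triple $(k,k',v)$, with $k\ne k'$ and $v\in\mathbb R^T$ supported on $C_k\cup C_{k'}$, such that
\[
\sum_tv_t=0,\qquad v\ge0\text{ on }C_{k'}\setminus C_k,\qquad v\le0\text{ on }C_k\setminus C_{k'},\qquad\sum_{t\in C_k\triangle C_{k'}}|v_t|=1 .
\]
Since $|C_k\cap C_{k'}|\le1$ we have $\|v\|_1\le2$, so the set of comparisons is compact.

\begin{lemma}\label{lem:cross}
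If the control graph is not planar, then for all $c,c'\in\mathbb R^T$ some comparison has $v^\top c=v^\top c'=0$.
\end{lemma}

\begin{proof}
Let $p_t=(c_t,c'_t)$. By compactness it suffices to treat the dense set of $(c,c')$ for which these points are distinct and no three are collinear. Let $\Pi_k$ be the convex hull of $\{p_t:t\in C_k\}$.

Suppose that any two hulls $\Pi_k,\Pi_{k'}$ meet only in the point of their shared control period, if they have one. Place path $k$ at the midpoint of $\Pi_k$ if $|C_k|=2$, and otherwise at an interior point of $\Pi_k$ that lies on no line through two of the $p_t$. Joining it by segments to its control periods draws the control graph without crossings, a contradiction.

So for some $k\ne k'$ there are probability vectors $\nu$ on $C_k$ and $\nu'$ on $C_{k'}$ with $\sum_t\nu_tp_t=\sum_t\nu'_tp_t$, where $\nu$ is not concentrated on $C_k\cap C_{k'}$. A positive multiple of $\nu'-\nu$ is the required $v$.
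\end{proof}

\begin{lemma}\label{lem:steinitz}
If the control graph is planar, some matrix $H_{kt}=a_k+\lambda_t+x_{k1}z_{t1}+x_{k2}z_{t2}$ is zero on control cells and positive on treated cells.
\end{lemma}

\begin{proof}
We use Steinitz's theorem (Steinitz and Rademacher, 1934): a decomposition of the sphere into polygons, any two of which meet in the empty set, one vertex or one edge, is isomorphic to the boundary complex of a convex polytope in $\mathbb R^3$.

\emph{Step 1: a decomposition of the sphere.} Draw the control graph on the sphere and add two isolated auxiliary vertices. If $|C_k|=2$, erase the vertex $k$ and merge its two edges. If $|C_k|\ge3$, join cyclically consecutive neighbors of $k$ by edges drawn alongside the edges at $k$. This makes $k$ the hub of a wheel whose inner faces are triangles. The graph is simple, because two paths share at most one period.

Add edges until the graph is a simple triangulation. None of them lies inside a wheel. For each added edge in turn, insert a new vertex on it and join that vertex to the opposite vertices of the two adjacent triangles. The result is a simple triangulation with the same wheels, in which every edge between two periods is a rim edge or a merged edge. Now delete the hubs, so that each wheel becomes a polygon with vertex set $C_k$.

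Two of the remaining triangles meet as Steinitz's theorem requires, and two of the polygons share at most one vertex. Suppose that a triangle shares two vertices with the polygon $C_k$. The edge between them comes from some $C_{k'}$, and $k'=k$ because $C_{k'}$ and $C_k$ share two periods. So this edge is a side of the polygon. If the triangle shared three vertices with the polygon, the two faces would cover the sphere and leave no place for the auxiliary vertices.

\emph{Step 2: the matrix.} We obtain a polytope in which each period $t$ is a vertex $y_t\in\mathbb R^3$ and each $C_k$ is the vertex set of an edge or a facet. For a facet $\mathsf F$ let $\ell_{\mathsf F}$ be an affine function that is nonnegative on the polytope and vanishes there exactly on $\mathsf F$. Let $\mathsf F_0$ be a facet containing an auxiliary vertex. Put the origin just outside the center of $\mathsf F_0$, so that $\ell_{\mathsf F}(0)>0$ for all $\mathsf F\ne\mathsf F_0$.

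If $C_k$ is a facet $\mathsf F$, let $\ell_k=\ell_{\mathsf F}$. If it is an edge $\mathsf F\cap\mathsf F'$, labeled so that $\mathsf F\ne\mathsf F_0$, let $\ell_k=\ell_{\mathsf F}+\varepsilon\ell_{\mathsf F'}$ with $\varepsilon>0$ small. In both cases $\ell_k(0)>0$, and $\ell_k(y_t)\ge0$ with equality exactly for $t\in C_k$. Rescale so that $\ell_k(y)=1+x_k^\top y$. The origin is outside the polytope, so after a rotation $y_{t3}>0$ for all $t$. Then
\[
H_{kt}=\frac{\ell_k(y_t)}{y_{t3}}=x_{k3}+\frac1{y_{t3}}+x_{k1}\frac{y_{t1}}{y_{t3}}+x_{k2}\frac{y_{t2}}{y_{t3}}
\]
has the required form and signs.
\end{proof}

\subsection{Theorems}

\textbf{Proof of Theorem \ref{th:general}.}
Suppose that all the intersections are nonempty, and take $P\in\cP_r$. Let $\rho^0_g$ be the distribution of paths in type $g$, chosen arbitrarily if the type is absent. Then $\pi_kq_{gk}=\pr(G_i=g)\rho^0_{gk}$. By Proposition \ref{pr:rep} and (\ref{eq:weights}), every $\gamma\in\mmw(\rho^0)$ removes $L$, and
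\[
\tau(\gamma)=\frac1T\sum_{k,t}\pi_k\gamma_{kt}\mbw_{kt}\tau_{kt}\in I(P).
\]
Taking $\rho=\rho^0$ in (\ref{eq:supinf}) gives $\tau^\star\ge\min I(P)$. Every $\mmw(\rho)$ contains an element of $\mmw(\rho^0)$, so $\tau^\star\le\max I(P)$.

Conversely, suppose that $\mmw(\rho)\cap\mmw(\rho')=\emptyset$. Give $K\times T$ matrices the inner product $\frac1T\sum_{k,t}\pi_kX_{kt}X'_{kt}$. Let $\mathcal Z$ be the space of matrices that vanish on control cells, and let $\mathcal V$ be the space of matrices
\[
H_{kt}=a_k+\lambda_t+\sum_g\frac{\rho_{gk}}{\pi_k}c_{gt}(s_k)-\sum_g\frac{\rho'_{gk}}{\pi_k}c'_{gt}(s_k).
\]
The second line of (\ref{eq:weights}) holds for both $\rho$ and $\rho'$ exactly when $\gamma\in\mathcal V^\perp$.

Suppose that no element of $\mathcal V\cap\mathcal Z$ is positive on all treated cells. Separating this subspace from the open positive orthant of $\mathcal Z$ gives a nonzero, nonnegative $\omega\in\mathcal Z$ that lies in $(\mathcal V\cap\mathcal Z)^\perp=\mathcal V^\perp+\mathcal Z^\perp$. Elements of $\mathcal Z^\perp$ vanish on treated cells, so some $\gamma\in\mathcal V^\perp$ equals $\omega$ there. After normalization it belongs to $\mmw(\rho)\cap\mmw(\rho')$, a contradiction.

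Hence some $H\in\mathcal V\cap\mathcal Z$ is positive on all treated cells. Write $H=L^0-L^1$, where $L^0$ and $L^1$ have the form (\ref{eq:L}) with shares $\varepsilon\rho_{gk}/\pi_k$ and $\varepsilon\rho'_{gk}/\pi_k$, and $\varepsilon=\min_k\pi_k/(2r)$. For small $b>0$ apply Proposition \ref{pr:real} to $(L,D)=(bL^0,0)$ and to $(L,D)=(bL^1,bH)$. The two populations have the same observed distribution. All effects are zero in the first and bounded below by a positive constant in the second. \qed

\medskip\noindent
\textbf{Proof of Theorem \ref{th:four}.}
(a) The matrix with entries $\mbw_{kt}-\mbw_{k1}-\mbw_{1t}+\mbw_{11}$ has a zero row and a zero column, so its rank is at most $\min(K,T)-1\le2r$. Apply Lemma \ref{lem:two} with $H=\mbw$ and $\epsilon=0$.

(b) By Proposition \ref{pr:rep}, $M^\circ=a\mathbf 1^\top+\mathbf 1\lambda^\top+\sum_gq_gc_g^\top+D^\circ$, where the vectors are restricted to the chosen paths and periods and $D^\circ$ is the diagonal matrix of effects. Let $\mathcal E\subset\mathbb R^m$ be the orthogonal complement of $\mathbf 1,c_1,\dots,c_r$. It has codimension at most $r+1$, and $v^\top M^\circ v=v^\top D^\circ v$ on it.

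The $\mu_j$ are the eigenvalues of the form $v^\top M^\circ v$ on $\mathbf 1^\perp$, which contains $\mathcal E$. The vectors in $\mathcal E$ supported on the coordinates of the $j+r+1$ smallest effects form a space of dimension at least $j$. On it the form is at most $\tau_{(j+r+1)}\|v\|^2$. The vectors in $\mathcal E$ supported on the coordinates of the $m-j+r+1$ largest effects form a space of dimension at least $m-j$. On it the form is at least $\tau_{(j-r)}\|v\|^2$. The Courant--Fischer theorem gives both inequalities. Finally, $r+1\le\lfloor m/2\rfloor\le m-r-1$.

(c) Let $\Delta$ be the upper triangular $n\times n$ matrix with $\Delta_{jl}=\tau_{j,t_l}$ for $l\ge j$. By Proposition \ref{pr:rep} and (\ref{eq:B}),
\begin{equation}\label{eq:rank}
(B-\Delta)_{jl}=\sum_{g=1}^r(q_{gj}-q_{gK})(c_{g,t_l}-c_{g1}),\qquad\text{so}\quad\mathrm{rank}(B-\Delta)\le r .
\end{equation}
If $P$ and $P'$ are observationally equivalent, $\Delta-\Delta'$ is triangular and has rank at most $2r<n$. One of its diagonal entries is therefore zero, so $I(P)$ meets $I(P')$. Thus the supremum of $\min I(P')$, over all $P'$ observationally equivalent to $P$, lies in $I(P)$. \qed

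\medskip\noindent
\textbf{Proof of Theorem \ref{th:planar}.}
If the control graph is planar, Lemma \ref{lem:steinitz} and Lemma \ref{lem:two} with $\epsilon=0$ rule out identification. If it is not planar, define
\begin{equation}\label{eq:planar}
\tau^{\rm pl}(M)=\sup_{c'\in\mathbb R^T}\ \min_{(k,k',v):\ v^\top c'=0}\ \sum_tv_t(M_{kt}-M_{k't}),
\end{equation}
where the minimum is over comparisons. By Proposition \ref{pr:rep},
\[
\sum_tv_t(M_{kt}-M_{k't})=\sum_{t\in C_{k'}\setminus C_k}|v_t|\tau_{kt}+\sum_{t\in C_k\setminus C_{k'}}|v_t|\tau_{k't}+(q_{1k}-q_{1k'})\,v^\top c_1 ,
\]
which lies in $I(P)$ whenever $v^\top c_1=0$. Taking $c'=c_1$ gives $\tau^{\rm pl}\ge\min I(P)$. By Lemma \ref{lem:cross}, for every $c'$ the minimum includes a comparison with $v^\top c_1=0$. So $\tau^{\rm pl}\le\max I(P)$. \qed

\medskip\noindent
\textbf{Proof of Theorem \ref{th:rates}.}
Let $N_k$ be the number of sampled units on path $k$. The event that some $N_k$ is zero has exponentially small probability, and the loss on it is at most one. Since $\mme[\mathbf 1_{N_k>0}/N_k]\le2\mme[1/(N_k+1)]\le2/(N\pi_k)$, we have, uniformly over $\cP_r^b$,
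\begin{equation}\label{eq:mse}
\mme\Big[\|\hat M-M\|_F^2\,\mathbf 1_{\min_kN_k>0}\Big]\le\frac{4T}N\sum_k\frac1{\pi_k}.
\end{equation}

(a) We have $|\hat\mu_j-\mu_j|\le\|\hat A-A\|\le\|\hat M-M\|_F$. Since $\|v\|_1\le2$ in (\ref{eq:planar}), we also have $|\tau^{\rm pl}(\hat M)-\tau^{\rm pl}(M)|\le4\|\hat M-M\|_F$. The upper bounds follow from (\ref{eq:mse}). For the lower bound apply Lemma \ref{lem:two} to the constant matrix $H_{kt}=N^{-1/2}$, with $\kappa=1$ and $\delta=\epsilon=N^{-1/2}$.

(b) \emph{Upper bound.} Let $\beta=1-2r/n\in(0,1)$, $\zeta=(2n)^{2r/n}$ and $e=\|\hat B-B\|$. By (\ref{eq:rank}), $\sigma_{r+1}(\hat B-\Delta)\le e$. The matrix $\Delta$ is feasible in (\ref{eq:stag}), so
\[
\hat\tau^{\rm st}\ge\min_j\Delta_{jj}-\zeta e^\beta .
\]
Now take any feasible $X$ and let $e_X=\sigma_{r+1}(\hat B-X)$. The matrix $X-\Delta$ is triangular and has norm at most $2n$. By Weyl's inequality, $\sigma_{2r+1}(X-\Delta)\le e+e_X$. Computing its determinant in two ways,
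\[
\min_j|X_{jj}-\Delta_{jj}|^n\le|\det(X-\Delta)|=\prod_{j=1}^n\sigma_j(X-\Delta)\le(2n)^{2r}(e+e_X)^{n-2r}.
\]
Hence $\min_jX_{jj}\le\max_j\Delta_{jj}+\zeta e^\beta+\zeta e_X^\beta$, and so
\[
\hat\tau^{\rm st}\le\max_j\Delta_{jj}+\zeta e^\beta .
\]
Thus $\mathrm{dist}(\hat\tau^{\rm st},I(P))\le\zeta e^\beta$. Since $e\le4n\|\hat M-M\|_F$, Jensen's inequality and (\ref{eq:mse}) bound the risk by a constant times $N^{-\beta/2}=N^{-1/2+r/n}$.

\emph{Lower bound.} Take $F$ from Lemma \ref{lem:matrix} with $h=N^{-1/(2n)}$, and put $t_K=T+1$. Let $H_{jt}=F_{jl}$ for $j\le n$ and $t_l\le t<t_{l+1}$. Let $H$ vanish in row $K$ and in the periods before $t_1$. This matrix has rank at most $2r$ and entries bounded by one, so its singular value decomposition has the form in Lemma \ref{lem:two} with $\kappa=\sqrt{KT}$. On control cells it is at most $\epsilon=N^{-1/2}$ in absolute value. On treated cells it is at least $\delta=c_0N^{-1/2+r/n}$. Lemma \ref{lem:two} gives, for all large $N$,
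\[
R_N\ge\tfrac14\,bc_0\exp(-T/2)\,N^{-1/2+r/n},
\]
and $n=K-1$. \qed

\end{document}
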